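\documentclass[11pt,reqno,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathbf X}
\newcommand{\F}{\mathbf F}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}
\newcommand{\bk}{\mathbf k}
\newcommand{\bv}{\mathbf v}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{The price of stability in recovery from function samples --\\
Sharp logarithmic exponents for stable decoders in mixed Sobolev spaces}
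\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $L_2$-recovery of periodic functions of $d\ge2$ variables from $m$ samples, for mixed Sobolev smoothness $r>1/p$ and integrability $1<p<2$.
A decoder is called stable if noise adds at most a fixed multiple $\kappa$ of its root mean square to the error bound, as in the known guarantees for Square Root Lasso and Orthogonal Matching Pursuit.
For every fixed $\kappa\ge12$, we show that the smallest worst-case error bound of a stable decoder is $m^{-\alpha}(\log m)^{(d-1)\alpha\theta+o(1)}$, where $\alpha=r-1/p+1/2$ and $\theta=1-(2-p)/(pr)$.
This is smaller, by a power of $\log m$, than the error of every linear method and the error of best $m$-term trigonometric approximation.
The lower bound holds for all sampling points, weights and decoders.
For exact samples, we prove an upper bound in which $\theta$ is replaced by the smaller number $p-1$.
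Hence an error bound of optimal order cannot be combined with bounded noise amplification, however the points are chosen.
The precise order for exact samples remains open.
\end{abstract}

\section{Introduction}

Suppose that a function $f$ on the torus $\mathbb T^d=[0,1)^d$ lies in the unit ball of a space $\F$ and is observed at points $\X=\{x^1,\dots,x^m\}$.
A decoder $T\colon\C^m\to L_2$ turns the data $f(\X)$ into an approximation of $f$.
The best possible guarantee is the sampling width
\begin{equation}
\varrho_m(\F)\coloneqq\inf_{\X,T}\ \sup_{\|f\|_\F\le1}\|f-T(f(\X))\|_{L_2}.
\end{equation}
Measured data contain errors, so one usually wants a stronger guarantee, namely
\begin{equation}\label{eq:stable}
\|f-T(f(\X)+\boldsymbol\xi)\|_{L_2}\le\rho+\kappa\|\boldsymbol\xi\|_w
\qquad\text{for all }\|f\|_\F\le1,\ \boldsymbol\xi\in\C^m.
\end{equation}
Here $\|\boldsymbol\xi\|_w^2=\sum_lw_l|\xi_l|^2$ with weights $w_l\ge0$ of sum one.
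For instance, \eqref{eq:stable} holds if $T$ has worst-case error $\rho$ on exact data and Lipschitz constant $\kappa$.
We define the \emph{stable sampling width} $\varrho_m^\kappa(\F)$ as the infimum of all $\rho$ for which \eqref{eq:stable} holds with some $\X$, $w$ and $T$.

Moeller, Neumayer, Pozharska, Sommerfeld and Ullrich \cite{MNPSU} analyze Square Root Lasso and Orthogonal Matching Pursuit for this problem.
By \cite[Prop.~2.8]{MNPSU}, their error bounds hold in the form \eqref{eq:stable} with a universal $\kappa$.
They also point out that these decoders beat all linear methods in certain spaces of mixed smoothness.
This raises two questions.
How small can the error of such a decoder be if the dictionary, the points and the algorithm are all free?
And can it attain the order of $\varrho_m$?

\paragraph{Contribution}
We treat the Sobolev spaces $\mathbf W^r_p$ of dominating mixed smoothness and the corresponding Besov spaces $\mathbf B^r_{p,p}$. Throughout,
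\begin{equation}\label{eq:par}
d\ge2,\qquad 1<p<2,\qquad r>\frac1p,\qquad
\alpha\coloneqq r-\frac1p+\frac12,\qquad\theta\coloneqq1-\frac{2-p}{pr}.
\end{equation}
Since $pr>1$, we have $p-1<\theta<1$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:par}, and let $\F=\mathbf W^r_p(\mathbb T^d)$ or $\F=\mathbf B^r_{p,p}(\mathbb T^d)$.
For every fixed $\kappa\ge12$ we have, as $m\to\infty$,
\begin{equation}\label{eq:main1}
\varrho_m^\kappa(\F)=m^{-\alpha}(\log m)^{(d-1)\alpha\theta+o(1)}.
\end{equation}
The lower bound in \eqref{eq:main1} holds for every fixed $\kappa>0$. For exact samples,
\begin{equation}\label{eq:main2}
\varrho_m(\F)\le m^{-\alpha}(\log m)^{(d-1)\alpha(p-1)+o(1)}.
\end{equation}
\end{theorem}

The upper bound in \eqref{eq:main1} is attained with equal weights by a variant of Square Root Lasso that does not know the noise level.
Our points come from a probabilistic construction and are not independent.
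Comparing the two exponents answers the second question.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, let a sequence of decoders with arbitrary points and weights satisfy \eqref{eq:stable} with constants $\rho_m$ and $\kappa_m$.
If $\rho_m=\mathcal O(\varrho_m(\F))$, then $\kappa_m\to\infty$.
\end{corollary}

The following heuristic explains the exponents.
There are about $D=(\log m)^{d-1}$ shapes of dyadic boxes of a given volume.
Take a bump on a box containing $K$ samples.
Cancel its value at each sample by an average of $D$ bumps of different shapes, each containing $K_1$ samples.
For generic points, this leaves values of size $1/D$ at about $KK_1D$ other samples.
Their energy is small compared with $K$ if $K_1\ll D$, and then a stable decoder must treat them as noise.
Balancing the norms of the bump and of the correction gives $K\approx D^\theta$.
With exact data, the new values have to be cancelled as well, and for boxes of equal volume this process converges in $\ell_p$ only if $K\lesssim D^{p-1}$.
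The main difficulty is that arbitrary points may cluster, so that the new values add up.
We overcome it by averaging corrections from many scales in the set of shapes.

\paragraph{Related work and broader impact.}
Among linear methods for $\mathbf W^r_p$, sparse grids have the optimal order \cite{BU,DTU}.
Jahn, Ullrich and Voigtlaender \cite{JUV} showed that $\ell_1$-minimization is better for large $d$.
Their bound was refined in \cite{DT}, see also \cite{DTsurvey,MNPSU}.
These results compare the recovery error with best $n$-term trigonometric approximation, whose order is known \cite[Chapt.~7]{DTU}.
Better restricted isometry estimates, such as \cite{BIK}, reduce the oversampling but leave this benchmark unchanged.
Writing each rate for $\mathbf W^r_p$ as $m^{-\alpha}(\log m)^{(d-1)\beta+o(1)}$, the comparison is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $\beta$ & $p=4/3$, $r=1$\\
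\midrule
linear decoders & $\alpha$ & $3/4$\\
best $m$-term trigonometric approximation & $r\theta$ & $1/2$\\
stable decoders, by \eqref{eq:main1} & $\alpha\theta$ & $3/8$\\
all decoders, by \eqref{eq:main2} & $\le\alpha(p-1)$ & $\le1/4$\\
\bottomrule
\end{tabular}
\end{center}
The recent sharp results for errors in $L_p$ \cite{KNU,Opt} concern a different range.
In the Hilbert case $p=2$, weighted least squares has the optimal order \cite{DKU}.
A conflict between accuracy and stability is known for analytic functions and equispaced points \cite{PTK}.
There it disappears when the points are moved, whereas in Corollary~\ref{cor:main} it does not.

Our upper bounds adapt the expander approach to compressed sensing \cite{BGIKS} and its $\ell_p$-versions \cite{AGR,GMM}.
In particular, the threshold $D^{p-1}$ and the repeated cancellation described above appear for sparse random matrices in the work of Guruswami, Manohar and Mosheiff \cite{GMM}.

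\paragraph{Outline.}
Section~\ref{sec:upper} contains the two upper bounds, and Section~\ref{sec:lower} the lower bound.
Each uses one proposition on point sets. These are proved in Appendices~\ref{app:A} and~\ref{app:B}.

\paragraph{Notation.}
We put $D\coloneqq(\log m)^{d-1}$ and $L\coloneqq\log\log m$, and $q'$ is the conjugate exponent of $q$.
The number $m$ is always large in terms of all other parameters.
The constants $c,C$ and those in $\lesssim$ and $\asymp$ do not depend on $m$, $f$ or the points.
We write $\be_1,\dots,\be_d$ for the unit vectors, $\one$ for their sum, and $\vee$, $\wedge$ for the coordinatewise maximum and minimum.
A dyadic box has \emph{shape} $\bj\in\N_0^d$ if its sides have lengths $2^{-j_1},\dots,2^{-j_d}$.
The box of shape $\bj$ containing $x$ is $R_\bj(x)$.
Norms $\|\cdot\|_{\ell_q(\X)}$ and inner products $\langle\cdot,\cdot\rangle_\X$ are unnormalized sums over $\X$, counted with multiplicity.

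\section{Recovery guarantees}\label{sec:upper}

\subsection{The decoder and the function spaces}

Up to a factor of two, the guarantee \eqref{eq:stable} is equivalent to the inequality
\begin{equation}\label{eq:ineq}
\|f\|_{L_2}\le\rho\|f\|_\F+\kappa\|f(\X)\|_w\qquad\text{for all }f\in\F.
\end{equation}
The link is Square Root Lasso \cite{BCW}, with the norm of $\F$ as the penalty.

\begin{definition}\label{def:dec}
For $\rho,\kappa>0$ and $\mathbf y\in\C^m$, let $T_{\rho,\kappa}(\mathbf y)$ be a minimizer of $\rho\|g\|_\F+\kappa\|g(\X)-\mathbf y\|_w$ over $g\in\F$.
\end{definition}

A minimizer exists because our spaces are reflexive and point evaluations are continuous.

\begin{lemma}\label{lem:dec}
If \eqref{eq:stable} holds, so does \eqref{eq:ineq}.
If \eqref{eq:ineq} holds, then $T_{\rho,\kappa}$ satisfies \eqref{eq:stable} with constants $2\rho$ and $2\kappa$.
\end{lemma}

\begin{proof}
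For $\|f\|_\F=1$, apply \eqref{eq:stable} to $\pm f$ with $\boldsymbol\xi=\mp f(\X)$ and use the triangle inequality.
Conversely, let $\mathbf y=f(\X)+\boldsymbol\xi$ and $g=T_{\rho,\kappa}(\mathbf y)$.
By \eqref{eq:ineq}, $\|f-g\|_{L_2}$ is at most the sum of the objective values of $f$ and $g$.
This is at most $2\rho\|f\|_\F+2\kappa\|\boldsymbol\xi\|_w$.
\end{proof}

We use four standard facts, see \cite{DTU,Vyb}.
\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item Sufficiently smooth periodized Daubechies wavelets give a real orthogonal basis $(\psi_a)$ of $L_2$.
Each index $a$ has a shape $\bj(a)\in\N_0^d$, and $\|\psi_a\|_{L_2}^2=2^{-|\bj(a)|_1}$.
The function $\psi_a$ is a tensor product of $C^1$-functions with uniformly bounded supremum and variation.
It is supported in a periodic box $Q_a$ with sides $\lesssim2^{-j_c(a)}$, $c=1,\dots,d$.
A dyadic box meets $\mathcal O(1)$ boxes $Q_a$ of its own shape.
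For $f=\sum_a\lambda_a\psi_a$ we have
\[
\|f\|_{\mathbf B^r_{p,p}}^p\asymp\sum_a2^{(rp-1)|\bj(a)|_1}|\lambda_a|^p,
\]
and the expansion converges uniformly if this is finite.
\item If $p_1>p$ and $r_1-1/p_1=r-1/p$, then $\mathbf B^r_{p,p}\hookrightarrow\mathbf W^r_p\hookrightarrow\mathbf B^{r_1}_{p_1,p_1}$.
\item Let $\phi\in C_c^\infty((0,1)^d)$, and let $\phi_R$ be its dilated and translated copy on the dyadic box $R$. Then
$\|\sum_Rc_R\phi_R\|^p_{\mathbf B^r_{p,p}}\le C_\phi\sum_R|R|^{1-rp}|c_R|^p$.
\item There is a sparse grid with at most $m$ points such that $\|f\|_{L_p}\lesssim m^{-r}D^{r+1}\|f\|_{\mathbf B^r_{p,p}}$ for every $f$ vanishing on it.
\end{enumerate}
Passing from $(p,r)$ to $(p_1,r_1)$ in (F2) preserves $\alpha$, and the other exponents change continuously.
It therefore suffices to prove Theorem~\ref{thm:main} for $\F=\mathbf B^r_{p,p}$, which we assume from now on.

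Let $K_a\coloneqq m2^{-|\bj(a)|_1}$.
For an index set $S$, put $\|\lambda\|_{S,q}^q\coloneqq\sum_{a\in S}K_a|\lambda_a|^q$.
We write $f_{<K}$ and $f_{\ge K}$ for the parts of the expansion with $K_a<K$ and $K_a\ge K$.
In this section, $f$ is normalized by
\begin{equation}\label{eq:norm}
\sum_aK_a^{1-rp}|\lambda_a|^p=1,\qquad\text{and we put}\quad E^2\coloneqq\sum_aK_a|\lambda_a|^2=m\|f\|_{L_2}^2.
\end{equation}
Then $\|f\|_\F\asymp m^{r-1/p}$, so that $\|f\|_{L_2}\asymp m^{-\alpha}E\,\|f\|_\F$.
If $K_a\le K$ on $S$, then \eqref{eq:norm} gives
\begin{equation}\label{eq:apriori}
\|\lambda\|_{\ell_p(S)}\le K^{r-1/p},\qquad\|\lambda\|_{S,p}\le K^r,\qquad\|\lambda\|_{S,2}\le K^\alpha.
\end{equation}
For $K\ge1$ we have $\sum_{K_a\ge K}\psi_a(x)^2/K_a\lesssim D/K$, and hence
\begin{equation}\label{eq:sup}
\|f_{\ge K}\|_{L_\infty}\lesssim(D/K)^{1/2}\,m^{1/2}\|f_{\ge K}\|_{L_2}.
\end{equation}

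\subsection{The sampling points}

For $1\le K\le m$, we call a point set \emph{$K$-regular} if every dyadic box $Q$ with $K\le m|Q|<2K$ contains at most $2m|Q|$ of its points.
Such a set has at most $2m$ points, of which $\mathcal O(\max\{K_a,K\})$ lie in $Q_a$.

\begin{lemma}\label{lem:tail}
If $\X$ is $K$-regular, then $\|f_{<K}\|_{\ell_p(\X)}\lesssim D^{1/p'}K^r$.
\end{lemma}

\begin{proof}
At each point, $\mathcal O((s+1)^{d-1})$ wavelets with $|\bj(a)|_1=s$ are nonzero.
By H\"older's inequality and \eqref{eq:apriori}, a level $s$ with $m2^{-s}<K$ contributes at most
$C(s+1)^{(d-1)/p'}K^{1/p}(m2^{-s})^{r-1/p}$. Summing over $s$ gives the claim.
\end{proof}

The next result takes the place of the restricted isometry property.
After a few values are removed from each sampled wavelet, any polylogarithmic number of them is almost orthogonal.

\begin{prop}\label{prop:design}
Let $0<\eps<1\le A$ and $c_0\coloneqq\eps/(4p')$. For large $m$ there is a $D^\eps$-regular set $\X$ with the following property.
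Let $S$ be any set of at most $D^A$ indices with $D^\eps\le K_a\le D^A$.
Then there are splittings $\psi_a|_\X=u_a+v_a$, $a\in S$, with $u_a$ supported in $Q_a$, such that for all $\lambda,\mu\in\C^S$ and $q\in\{p,2,p'\}$,
\begin{gather}
\Big\|\sum_a\lambda_au_a\Big\|_{\ell_q(\X)}\le L^C\|\lambda\|_{S,q},\qquad
\Big\|\sum_a\lambda_av_a\Big\|_{\ell_q(\X)}\le L^CD^{1/q'}\|\lambda\|_{\ell_q(S)},\label{eq:uv}\\
\Big|\Big\langle\sum_a\lambda_au_a,\sum_a\mu_au_a\Big\rangle_\X-\sum_aK_a\lambda_a\overline{\mu_a}\Big|\le D^{-c_0}\|\lambda\|_{S,q}\|\mu\|_{S,q'}.\label{eq:rip}
\end{gather}
\end{prop}

We apply it as follows.
Let $S_0$ be a set of indices with $D^\eps\le K_a<K$, where $K$ is a fixed power of $D$. Put
\[
Y\coloneqq\X\cap\bigcup_{a\in S_0}Q_a,\qquad
S(S_0,K)\coloneqq S_0\cup\{a\colon D^\eps\le K_a<K,\ Q_a\cap Y\ne\emptyset\}.
\]
If $\sum_{a\in S_0}K_a\le D^{A'}$, then $|Y|\lesssim D^{A'}$ and $|S(S_0,K)|\le D^{A'+2}$.
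For $A$ large enough, the splitting for $S=S(S_0,K)$ gives
\begin{equation}\label{eq:split}
\sum_{a\in S}\lambda_au_a=f-\sum_{a\in S}\lambda_av_a-f_{<D^\eps}-f_{\ge K}\qquad\text{on }Y.
\end{equation}
Below, $A$ depends only on $d,p,r,\eps$, so the points do not depend on $f$.

\subsection{Stable recovery of functions}

\begin{theorem}\label{thm:upstable}
Let $0<\eps<\theta$. For large $m$ there is a set $\mathbf Z$ of at most $3m$ points such that
\[
\|f\|_{L_2}\le L^Cm^{-\alpha}D^{\alpha\theta+r\eps}\|f\|_\F+3m^{-1/2}\|f\|_{\ell_2(\mathbf Z)}\qquad\text{for all }f\in\F.
\]
\end{theorem}

Filling up $\mathbf Z$ to $3m$, $3m+1$ or $3m+2$ points gives \eqref{eq:ineq} with equal weights and $\kappa=6$.
By Lemma~\ref{lem:dec}, this proves the upper bound in \eqref{eq:main1}.

\begin{proof}
The set $\mathbf Z$ consists of the set $\X$ from Proposition~\ref{prop:design} and a set $\X'$ of $m$ independent uniform points.

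\emph{Coarse levels.}
Apply the matrix Bernstein inequality \eqref{eq:bern} to the Gram matrix on $\X'$ of the functions $K_a^{-1/2}\psi_a$ with $K_a\ge D^4$.
The dimension is at most $m$, and $b,\sigma^2\lesssim D^{-3}$.
With probability tending to one, all $g,g'$ in the span of these functions thus satisfy
\begin{equation}\label{eq:mz}
\big|\langle g,g'\rangle_{\X'}-m\langle g,g'\rangle_{L_2}\big|\le D^{-1/2}m\|g\|_{L_2}\|g'\|_{L_2}.
\end{equation}
By Chernoff's bound, $\X'$ is also $D^4$-regular with probability tending to one. We fix such a set.

Let $A_1\ge4$, $g=f_{\ge D^{A_1}}$ and $E_1=m^{1/2}\|g\|_{L_2}$.
By \eqref{eq:mz}, \eqref{eq:sup} and interpolation,
\[
\|g\|_{\ell_2(\X')}\le2E_1,\qquad\|g\|_{\ell_{p'}(\X')}\lesssim D^{(1-A_1)(1/p-1/2)}E_1.
\]
In view of Lemma~\ref{lem:tail}, we can fix $A_1=A_1(p,r)$ so that $|\langle f_{<D^4},g\rangle_{\X'}|\le E_1$.
Since $E_1^2=m\langle f_{\ge D^4},g\rangle_{L_2}$, estimate \eqref{eq:mz} yields
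\begin{equation}\label{eq:E1}
E_1\le2\|f\|_{\ell_2(\X')}+1+D^{-1/2}E.
\end{equation}

\emph{Large coefficients on intermediate levels.}
Put $A_2=A_1rp/(2-p)$, $A'=(A_2+A_1r)p$ and
\[
S_0\coloneqq\{a\colon D^\theta\le K_a<D^{A_1},\ |\lambda_a|\ge D^{-A_2}\},\qquad E_0\coloneqq\|\lambda\|_{S_0,2}.
\]
By \eqref{eq:apriori}, we have $\sum_{a\in S_0}K_a\le D^{A'}$.
The other indices on these levels contribute at most $D^{-A_2(2-p)}D^{A_1rp}=1$ to $E^2$. Hence
\begin{equation}\label{eq:E}
E\le D^{\alpha\theta}+1+E_0+E_1.
\end{equation}
Take $A=A'+2$, $K=D^A$ and $S=S(S_0,K)$.
We test \eqref{eq:split} against $g_0=\sum_{a\in S_0}\lambda_au_a$, which is supported in $Y$.
By \eqref{eq:uv} and \eqref{eq:rip},
\[
\|g_0\|_{\ell_2(\X)}\le2E_0,\qquad\|g_0\|_{\ell_{p'}(\X)}\le L^CD^{\theta(1/2-1/p)}E_0.
\]
The left-hand side of \eqref{eq:split} gives at least $E_0^2-D^{-c_0}EE_0$ in absolute value.

On the right-hand side, we split the sum at $K_a=D^{1+\eps}$.
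By \eqref{eq:apriori}, \eqref{eq:uv} and Lemma~\ref{lem:tail}, the terms with $K_a\le D^{1+\eps}$, together with $f_{<D^\eps}$, have $\ell_p$-norm at most
\[
L^CD^{1/p'+r-1/p+r\eps}=L^CD^{r\theta+r\eps}.
\]
The other terms of the sum have $\ell_2$-norm at most $L^CD^{1/2}D^{-(1+\eps)/2}E=o(1)E$.
Finally, $\|f_{\ge K}\|_{\ell_2(Y)}\lesssim D^{-1/2}E$ by \eqref{eq:sup}. H\"older's inequality now gives
\[
E_0\le2\|f\|_{\ell_2(\X)}+L^CD^{\alpha\theta+r\eps}+o(1)E.
\]
We insert this and \eqref{eq:E1} into \eqref{eq:E} and absorb $o(1)E$.
Since $2\sqrt2<3$, we obtain $E\le3\|f\|_{\ell_2(\mathbf Z)}+L^CD^{\alpha\theta+r\eps}$, which is the claim.
\end{proof}

\subsection{Recovery from exact samples}

\begin{theorem}\label{thm:upexact}
Let $0<\eps<1$. For large $m$ there is a set of at most $3m$ points such that every $f\in\F$ vanishing on it satisfies
$\|f\|_{L_2}\le L^Cm^{-\alpha}D^{\alpha(p-1+\eps)}\|f\|_\F$.
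\end{theorem}

This implies \eqref{eq:main2}, since the decoder may return any function in the unit ball that fits the data.

\begin{proof}
We use the set $\X$ from Proposition~\ref{prop:design} and the sparse grid from (F4).
For each shape, H\"older's inequality gives $\sum_{\bj(a)=\bj}K_a|\lambda_a|^p\lesssim m\|f\|_{L_p}^p$.
There are $\mathcal O(D^2)$ shapes with $K_a\ge1$.
So (F4) and \eqref{eq:apriori} provide $C_0=C_0(p,r)$ with
\begin{equation}\label{eq:crude}
\Big(\sum_aK_a|\lambda_a|^p\Big)^{1/p}\le D^{C_0},\qquad\text{and hence}\quad
\|f_{\ge K}\|_{L_\infty}\lesssim D^{C_0+1}K^{-1/p}\quad(K\ge1).
\end{equation}
Put $K_*=D^{p-1+\eps}$ and $S_0=\{a\colon K_a\ge K_*,\ |\lambda_a|\ge D^{-C_0p/(2-p)}\}$.
By \eqref{eq:apriori} and \eqref{eq:crude}, we have $\sum_{a\in S_0}K_a\le D^{A_0}$ for some $A_0=A_0(p,r)$, and
\begin{equation}\label{eq:Eexact}
E\le K_*^\alpha+1+K_*^{1/2-1/p}\|\lambda\|_{S_0,p}.
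\end{equation}

Suppose that $S_t$ has been defined and $\sum_{a\in S_t}K_a\le D^{A_t}$. Put
\[
K=D^{A_t+p(C_0+2)},\qquad S=S(S_t,K),\qquad S_{t+1}=\{a\in S\colon K_a\ge K_*\}.
\]
Then $\sum_{a\in S}K_a\le D^{A_{t+1}}$ with $A_{t+1}=2A_t+p(C_0+2)+2$.
Moreover, \eqref{eq:crude} gives $\|f_{\ge K}\|_{\ell_p(Y)}\le1$ for the set $Y$ belonging to $S_t$.

Let $y_t=\|\lambda\|_{S_t,p}$, and test \eqref{eq:split} against $\sum_{a\in S_t}\operatorname{sgn}(\lambda_a)|\lambda_a|^{p-1}u_a$.
As $f$ vanishes on $\X$, Proposition~\ref{prop:design}, \eqref{eq:apriori} and Lemma~\ref{lem:tail} give
\[
y_t\le D^{-c_0}(y_{t+1}+K_*^r)+L^CD^{1/p'}\big(K_*^{-1/p}y_{t+1}+K_*^{r-1/p}+D^{r\eps}\big).
\]
Now $D^{1/p'}K_*^{-1/p}=D^{-\eps/p}$ and $D^{1/p'+r\eps}\le K_*^r$. Therefore
\[
y_t\le D^{-c_0/2}y_{t+1}+L^CK_*^r.
\]
We iterate this $k=\lceil2C_0/c_0\rceil$ times.
The number $k$ does not depend on $A$, so we may take $A=A_k$.
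Since $y_k\le D^{C_0}$, we get $y_0\le L^CK_*^r$. By \eqref{eq:Eexact}, $E\le L^CK_*^\alpha$.
\end{proof}

\section{Minimal error of stable decoders -- arbitrary points}\label{sec:lower}

\subsection{Cancelling samples by averages of boxes}

Fix $0<\eps<\theta/3$ and integers $\ell,h\ge0$ with
\[
K_1\coloneqq m2^{-\ell}\asymp D^{1-3\eps},\qquad K_0\coloneqq2^{-h}K_1\asymp D^{\theta-3\eps}.
\]
Thus $\ell\asymp\log m$ and $h\lesssim L$.
Let $\Sigma$ be the set of shapes with $|\bj|_1=\ell$, and let $\Sigma^\circ$ consist of those with all coordinates at least $\ell/(2d)$.
Both sets have $\asymp D$ elements.
For a power of two $M\ge8d$, put
\begin{align*}
\mathcal T&\coloneqq\{t\in\N\colon\ell^\eps\le M^t\le\ell/(2d)\},\\
\Gamma_t&\coloneqq\{\bv\in\Z^d\colon v_1+\dots+v_d=0,\ M^{t-1}\le v_c\le M^t/(2d)\text{ for }c<d\}.
\end{align*}

Fix a dyadic box $R^+$ of shape $\bi\in\Sigma^\circ$, and let $\one'=\one-\be_d$.
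A \emph{cell of generation} $t\in\mathcal T$ is a dyadic box $P\subset R^+$ of shape $\bi+M^{t-1}\one'$.
Its \emph{cylinder} is obtained by replacing its last side by $[0,1)$.
For $y\in\mathbb T^d$, let $\gap(y)$ be the least $s\ge0$ such that $y_d$ and the last side of $R^+$ lie in one dyadic interval of length $2^{s-i_d}$.

Let $\phi$ be as in (F3), with $0\le\phi\le1$.
For a cell $P$ of generation $t$, a point $x\in P$ and $\emptyset\ne U\subset\bi+\Gamma_t$, define
\begin{equation}\label{eq:g}
g_P\coloneqq\frac1{|U|}\sum_{\bj\in U}\chi_{R_\bj(x)},\qquad
\tilde g_P\coloneqq\frac1{|U|}\sum_{\bj\in U}\phi_{R_\bj(x)}.
\end{equation}
Then $0\le\tilde g_P\le g_P\le1$.
The function $g_P$ vanishes outside the cylinder of $P$ and wherever $\gap(y)>M^t$.
It is constant on each cell of a later generation.

Let $\X$ be a multiset of points, and let $\nu(P)$ be the number of its points in $P$.

\begin{definition}\label{def:useful}
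Given $C_*$, $\tau$, $k$ and $\phi$, a cell $P$ of generation $t$ is \emph{useful} if $\nu(P)\ge1$ and $x$, $U$ can be chosen such that
\begin{gather}
\sum_{y\in\X\cap P}g_P(y)\ge\frac{\nu(P)}{C_*},\qquad
\sum_{y\in\X}g_P(y)^2\le C_*\nu(P),\qquad
|U|^{1-p}\le C_*\nu(P)D^{1-p+2\eps},\label{eq:U1}\\
\sum_{y\in\X\cap P}(g_P-\tilde g_P)(y)\le\tau\nu(P),\qquad
\sum_{y\in\X,\ 1\le\gap(y)\le M^{t-k}}g_P(y)\le\tau\nu(P).\label{eq:U2}
\end{gather}
\end{definition}

Every point set has many useful cells, in the following sense.

\begin{prop}\label{prop:useful}
For every $\delta\in(0,1)$ there are $M$ and $C_*\ge1$ with the following property.
For every $\tau\in(0,1)$ there are $k\in\N$ and $\phi$, equal to one on a set of measure at least $3/4$, such that the following holds for large $m$.
Every multiset of at most $2m$ points has a translate $\X$ for which there are $\bi\in\Sigma^\circ$ and dyadic boxes $R\subset R^+$, of shapes $\bi+h\be_1$ and $\bi$, such that
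\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item $\nu(R)\le8K_0$;
\item all but at most $\delta K_0$ points $x\in\X\cap R$ satisfy $\phi_R(x)=1$ and lie in at least $\frac\eps2\log_M\ell$ useful cells.
\end{enumerate}
\end{prop}

\subsection{The lower bound}

The next theorem completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
For all $\kappa>0$ and $0<\eps<\theta/3$, we have $\varrho_m^\kappa(\F)\gtrsim m^{-\alpha}D^{\alpha(\theta-3\eps)}$ for large $m$.
\end{theorem}

\begin{proof}
Assume \eqref{eq:stable}, and repeat each point $x^l$ exactly $\lceil mw_l\rceil$ times.
By Lemma~\ref{lem:dec}, this gives a multiset $\X$ of at most $2m$ points with
\begin{equation}\label{eq:assume}
\|f\|_{L_2}\le\rho\|f\|_\F+\kappa m^{-1/2}\|f\|_{\ell_2(\X)}\qquad\text{for all }f\in\F.
\end{equation}
This inequality is invariant under translations of $\X$.
We apply Proposition~\ref{prop:useful} with a small $\delta=\delta(\kappa)$ and $\tau=\delta^2/C_*^2$. Put
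\[
\Lambda\coloneqq kC_*^2/\delta,\qquad\Lambda'\coloneqq\lceil2C_*\Lambda/\delta\rceil.
\]
For large $m$ we have $\Lambda'\le\frac\eps2\log_M\ell$ and $h\le\ell^\eps/M$.
The latter ensures that every cell meeting $R$ lies in $R$.

\emph{Construction.}
We go through the useful cells in $R$ by increasing generation.
A cell $P$ is selected if fewer than $\Lambda'$ previously selected cells $P'$ contain it and the sum of their functions $g_{P'}$, which is constant on $P$, is less than $\Lambda$ there.
With sums over the selected cells, put
\[
G\coloneqq\sum_Pg_P,\qquad\tilde G\coloneqq\sum_P\tilde g_P,\qquad f\coloneqq\phi_R-\tilde G/\Lambda.
\]
On $R$ we have $G\le\Lambda+1$.
The cells whose cylinders contain a given point are nested, so $G\le\Lambda'$ everywhere.
The first inequality in \eqref{eq:U1} gives
\begin{equation}\label{eq:packing}
\sum_P\nu(P)\le C_*\sum_{y\in\X\cap R}G(y)\le2C_*\Lambda\,\nu(R).
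\end{equation}

\emph{Samples in $R$.}
By \eqref{eq:packing}, at most $\delta\nu(R)$ points lie in $\Lambda'$ selected cells.
Discard these and the exceptions in (ii), at most $9\delta K_0$ points in all.
Each remaining point lies in a useful cell that was rejected because the sum had reached $\Lambda$.
At such a point, $\phi_R=1$ and $\Lambda\le G\le\Lambda+1$, so $|f|\le(1+G-\tilde G)/\Lambda$.
Since $|f|\le2$ on $R$, estimates \eqref{eq:U2} and \eqref{eq:packing} yield
\[
\sum_{y\in\X\cap R}|f(y)|^2\le36\delta K_0+2\big(\Lambda^{-1}+2C_*\tau\big)\nu(R)\le84\delta K_0.
\]

\emph{Samples outside $R$.}
Here $|f|\le G/\Lambda$, and $g_P(y)\ne0$ implies $\gap(y)\ge1$.
Write $G=G'+G''$, where $G'(y)$ collects the terms whose generation $t$ satisfies $M^{t-k}<\gap(y)\le M^t$.
At most $k$ such terms are nonzero at any $y$.
By \eqref{eq:U1}, \eqref{eq:U2} and \eqref{eq:packing},
\begin{align*}
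\sum_{y\in\X\setminus R}G'(y)^2&\le kC_*\sum_P\nu(P)\le2\delta\Lambda^2\nu(R),\\
\sum_{y\in\X\setminus R}G''(y)^2&\le\Lambda'\tau\sum_P\nu(P)\le6\delta\Lambda^2\nu(R).
\end{align*}
Altogether, $\|f\|_{\ell_2(\X)}^2\le212\,\delta K_0$.

\emph{Norms of $f$.}
Inside $R$, the function $\tilde G$ vanishes outside the maximal selected cells.
There are at most $\nu(R)$ of these, and each has volume at most $2^{h-\ell^\eps/M}|R|$.
Thus $f=1$ on half of $R$ for large $m$, and $\|f\|_{L_2}^2\ge K_0/(2m)$.

The boxes $R_\bj(x)$ belonging to different selected cells are distinct, and all have volume $K_1/m$.
By (F3), the last inequality in \eqref{eq:U1} and \eqref{eq:packing},
\[
\|f\|_\F\lesssim\Big(\frac m{K_0}\Big)^{r-1/p}+\Big(\frac m{K_1}\Big)^{r-1/p}\big(K_0D^{1-p+2\eps}\big)^{1/p}\lesssim\Big(\frac m{K_0}\Big)^{r-1/p}.
\]
The last step uses $K_0^r\lesssim K_1^{r-1/p}D^{(p-1-2\eps)/p}$, which follows from $r\theta=r+1-2/p$.
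Now choose $\delta$ with $212\,\delta\kappa^2\le1/8$.
Then \eqref{eq:assume} gives $\rho\|f\|_\F\ge(K_0/(8m))^{1/2}$, and hence $\rho\gtrsim(K_0/m)^\alpha$.
\end{proof}

\appendix

\section{Proofs for Section~\ref{sec:upper}}\label{app:A}

We use three results from the literature.
\begin{itemize}[itemsep=2pt]
\item \emph{Matrix Bernstein inequality} \cite[Thm.~1.6]{Tropp}.
Let $Z_l$ be independent centered $n_1\times n_2$ matrices with $\|Z_l\|\le b$.
If $\sum_l\mathbb EZ_lZ_l^*$ and $\sum_l\mathbb EZ_l^*Z_l$ have norm at most $\sigma^2$, then
\begin{equation}\label{eq:bern}
\mathbb P\Big(\Big\|\sum_lZ_l\Big\|\ge s\Big)\le(n_1+n_2)\exp\Big(-\frac{s^2}{2\sigma^2+2bs/3}\Big).
\end{equation}
\item \emph{Local lemma} \cite[Lem.~5.1.1]{AS}.
Consider finitely many events determined by independent variables, and write $\mathcal E'\sim\mathcal E$ if two distinct events share a variable.
Suppose that numbers $y_{\mathcal E}\in[0,1)$ satisfy $\mathbb P(\mathcal E)\le y_{\mathcal E}\prod_{\mathcal E'\sim\mathcal E}(1-y_{\mathcal E'})$.
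Then with positive probability none of the events occurs.
\item \emph{Hammersley points} \cite[Chapts.~2 and~3]{Nie}.
There is a set $\X^*$ of $m^*$ points with $|\sum_{x\in\X^*}g(x)-m^*\int g|\lesssim(\log m^*)^{d-1}$.
This holds for indicators $g$ of boxes and, by the Koksma--Hlawka inequality, for tensor products of $C^1$-functions with supremum and variation $\mathcal O(1)$.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
Only indices with $D^\eps\le K_a\le D^A$, and their shapes, occur in this proof.
Each point lies in $\mathcal O(DL)$ of the boxes $Q_a$.
Let $\omega=\lceil6A\log_2D\rceil$.
We call a point a \emph{conflict} for $S$ if it lies in $Q_a\cap Q_b$ for some $a,b\in S$ with $|\bj(a)-\bj(b)|_1>\omega$.
For such a pair,
\begin{equation}\label{eq:far}
m|Q_a\cap Q_b|\lesssim m2^{-|\bj(a)\vee\bj(b)|_1}\le D^A2^{-\omega/2}\le D^{-2A}.
\end{equation}

\emph{Step 1: random thinning.}
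Take $m^*=\lceil mD^{12A+3}\rceil$ Hammersley points.
Keep each of them independently with probability $\pi=m/m^*$, and call the result $\X$.
Let $z_\bj(x)$ be the column vector $(K_a^{-1/2}\psi_a(x))_{\bj(a)=\bj}$, so that $\|z_\bj(x)\|^2\lesssim D^{-\eps}$. Put
\[
H_{\bj\bj'}\coloneqq\sum_{x\in\X}z_\bj(x)z_{\bj'}(x)^\top-\delta_{\bj\bj'}I.
\]
By orthogonality of the wavelets, the entries of $\mathbb EH_{\bj\bj'}$ are $\mathcal O(\pi D)$.
If $|\bj-\bj'|_1\le2\omega$, each row and column has $\mathcal O(2^{2\omega})$ nonzero entries.
Hence $\|\mathbb EH_{\bj\bj'}\|\lesssim D^{-1}$ for these pairs.
We want to avoid the following events.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item A dyadic box $Q$ with $D^\eps\le m|Q|<2D^\eps$ contains more than $2m|Q|$ points.
By Chernoff's bound, this has probability at most $\exp(-cD^\eps)$.
\item For a pair with $|\bj-\bj'|_1\le2\omega$ and a dyadic box $Q$ of shape $\bj\wedge\bj'$, the matrix $\sum_{x\in\X\cap Q}z_\bj(x)z_{\bj'}(x)^\top$ differs from its mean by more than $D^{-\eps/4}$ in norm.
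This matrix involves at most $D^C$ rows and columns.
The bound on $\mathbb EH_{\bj\bj}$ shows that \eqref{eq:bern} applies with $b,\sigma^2\lesssim D^{-\eps}$.
The probability is at most $D^C\exp(-cD^{\eps/2})$.
\item A connected set of $s\le D^A$ indices has more than $sL^2$ conflicts in $\X$.
Here two indices are adjacent if their boxes share a point of $\X^*$.
By \eqref{eq:far}, the expected number of conflicts is at most $Cs^2(D^{-2A}+\pi D)\le s$.
By Chernoff's bound, the probability is at most $\exp(-sL^2)$.
\end{enumerate}
Assign the size $s=1$ to the events (a) and (b).
Then an event of size $s$ has probability at most $\exp(-sL^2)$ and depends on at most $sD^C$ variables.
The graph in (c) has degree at most $D^C$, so each variable affects at most $D^{Cs}$ events of size $s$.
With $y_{\mathcal E}=\exp(-sL^2/2)$ we get
\[
\sum_{\mathcal E'\sim\mathcal E}y_{\mathcal E'}\le sD^C\sum_{s'\ge1}D^{Cs'}e^{-s'L^2/2}\le s.
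\]
So $\prod_{\mathcal E'\sim\mathcal E}(1-y_{\mathcal E'})\ge e^{-2s}$, and the local lemma applies.

Fix an outcome $\X$ that avoids all events. It is $D^\eps$-regular.
Splitting into connected components shows that every $S$ with $|S|\le D^A$ has at most $L^2|S|$ conflicts in $\X$.
In (b), each row and column is involved for only $\mathcal O(1)$ boxes $Q$. Therefore
\begin{equation}\label{eq:near}
\|H_{\bj\bj'}\|\lesssim D^{-\eps/4}\qquad\text{if }|\bj-\bj'|_1\le2\omega.
\end{equation}

\emph{Step 2: the splitting.}
There is an integer $k_0\lesssim L^d$ such that any point in more than $k_0$ boxes of an index set is a conflict for it.
For $k>8k_0$, keep each index of $S$ with probability $8k_0/k$.
A point in at least $k$ boxes of $S$ is a conflict for the resulting subset with probability at least $1/2$.
Hence at most $16k_0L^2|S|/k$ conflicts lie in $k$ or more boxes of $S$.
This bound also holds for $k\le8k_0$.
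Summing over $k\lesssim DL$, we find at most $L^C|S|$ pairs $(x,a)$ with $a\in S$ and a conflict $x\in\X\cap Q_a$.
So some box of $S$ contains at most $L^C$ conflicts.

Remove this index and repeat with the remaining set until it is empty.
For $x$ in one of the boxes, let $\bj(x)$ be the shape of the last removed index whose box contains $x$.
Put $u_a(x)=\psi_a(x)$ if $x\in Q_a$ and $|\bj(a)-\bj(x)|_1\le\omega$, and $u_a(x)=0$ otherwise.
Let $v_a=\psi_a|_\X-u_a$.
If $v_a(x)\ne0$, then $x$ was a conflict when $a$ was removed.
So each $v_a$ has at most $L^C$ nonzero values.
Moreover, each $u_a$ has $\mathcal O(K_a)$ nonzero values, and at each point at most $L^C$ of the $u_a$ are nonzero.
H\"older's inequality now gives \eqref{eq:uv}.

\emph{Step 3: almost orthogonality.}
Let $\Delta_{ab}=\langle u_a,u_b\rangle_\X-K_a\delta_{ab}$.
This vanishes unless $|\bj(a)-\bj(b)|_1\le2\omega$. For the remaining pairs, write
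\[
\Delta_{ab}=\big(\langle\psi_a,\psi_b\rangle_\X-K_a\delta_{ab}\big)-\langle v_a,\psi_b\rangle_\X-\langle u_a,v_b\rangle_\X.
\]
Each shape is paired with at most $L^C$ shapes.
By \eqref{eq:near}, the first term therefore defines a form bounded by $L^CD^{-\eps/4}\|\lambda\|_{S,2}\|\mu\|_{S,2}$.
By Cauchy--Schwarz, the second one is bounded by
\[
L^C\Big(\sum_a|\lambda_a|^2\|v_a\|^2_{\ell_2(\X)}\Big)^{1/2}\Big(\sum_b|\mu_b|^2\|\psi_b\|^2_{\ell_2(\X)}\Big)^{1/2}\le L^CD^{-\eps/2}\|\lambda\|_{S,2}\|\mu\|_{S,2}.
\]
The third is treated in the same way.
Thus the map $\lambda\mapsto(K_a^{-1}\sum_b\Delta_{ab}\lambda_b)_a$ has norm at most $L^CD^{-\eps/4}$ with respect to $\|\cdot\|_{S,2}$.
Since $\Delta$ is symmetric and $\sum_b|\Delta_{ab}|\le L^CK_a$, its norms for $q=1$ and $q=\infty$ are at most $L^C$.
By the Riesz--Thorin theorem, its norm for $p\le q\le p'$ is at most $L^CD^{-\eps/(2p')}\le D^{-c_0}$.
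This is \eqref{eq:rip}.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:B}

Put $n=d-1$, $\gamma=n(1-\eps)$ and $\gamma'=n(1-\eps/2)$.
In this appendix, $C$ depends only on $d$.
We choose the parameters in the order $\eta$, $M$, $B$, $C_*$, $\tau$, $k$, $\phi$.
Constants $C'$ may depend on $d,p,\eps,\eta,M,B$, but not on the later parameters.

We need a counting remark.
Let $\bv=\pm(\one-d\be_c)$ and $1\le s\le\ell$.
The set $\Sigma$ consists of $\mathcal O(\ell^{n-1})$ maximal progressions with difference $\bv$.
It thus splits into at most $CD/s$ progressions with at most $s$ terms.
Consequently, \emph{a subset of $\Sigma$ with at most $b$ elements in every such progression has at most $CDb/s$ elements.}

Fix $x\in\X$ and put $N(\bk)=\nu(R_\bk(x))$.
This function is at least one and is nonincreasing in each coordinate of $\bk$.
For $\bj\in\Sigma$, let $F(\bj,t)=M^{t\gamma}N(\bj+M^t\one)$.
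We call $\bj$ a \emph{record at scale $t$} if
\[
F(\bj,t)\ge\max\{D^{1-2\eps},\,N(\bj),\,F(\bj,0),\dots,F(\bj,t-1)\}.
\]

\begin{lemma}\label{lem:records}
If $N(\bi)\le8K_1$ and $m$ is large, then $\bi$ is a record at no fewer than $\eps\log_M\ell$ scales $t\in\mathcal T$.
\end{lemma}

\begin{proof}
We have $F(\bi,0)\le N(\bi)<D^{1-2\eps}$ and $F(\bi,t)\le M^\gamma F(\bi,t-1)$.
So $\max\{D^{1-2\eps},F(\bi,0),\dots,F(\bi,t)\}$ increases only at records, and by a factor of at most $M^\gamma$.
For $t=\max\mathcal T$ it is at least $(\ell/(2dM))^\gamma$.
This requires at least $(\eps/(1-\eps)-o(1))\log_M\ell$ records.
Each of them satisfies $8K_1M^{t\gamma}\ge D^{1-2\eps}$, which forces $M^t\ge\ell^\eps$.
\end{proof}

Now fix $t\in\mathcal T$, and write $V=M^t$ and $N_V(\bj)=N(\bj+V\one)$.
For $\bi\in\Sigma^\circ$ and $k\ge2$, let
\[
Z(\bi)\coloneqq\X\cap\big(R_{\bi+(V/M)\one'-(V/M^k)\be_d}(x)\setminus R_\bi(x)\big).
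\]

\begin{lemma}\label{lem:regular}
Let $\eta\in(0,1)$ and $M\ge\max\{8d,1/\eta\}$. There is $C'$ such that for every $\tau\in(0,1)$ there is $k$ with the following property for large $m$.
For all but at most $C\eta D$ records $\bi\in\Sigma^\circ$ at scale $t$, there is $U\subset\bi+\Gamma_t$ with $|U|\ge V^n/C'$ and
\begin{equation}\label{eq:regular}
N\Big(\bi+\frac VM\one'\Big)\le C'N_V(\bi),\qquad
\frac1{|U|^2}\sum_{\bj,\bj'\in U}N(\bj\vee\bj')\le C'N_V(\bi),\qquad
|Z(\bi)|\le\tau N_V(\bi).
\end{equation}
\end{lemma}

\begin{proof}
By monotonicity of $N$, a record $\bj$ satisfies
\begin{equation}\label{eq:rec}
N(\bj)\le V^\gamma N_V(\bj),\qquad N(\bj+u\one)\le(MV/u)^\gamma N_V(\bj)\quad\text{for }1\le u\le V.
\end{equation}
Taking $u=V/2$, we see that
\begin{equation}\label{eq:comp}
N_V(\bj')\le(2M)^\gamma N_V(\bj)\qquad\text{if $\bj$ is a record and }|\bj-\bj'|_\infty\le V/2.
\end{equation}

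\emph{Step 1: most records are tame.}
Call a record $\bj$ \emph{tame} if
\begin{equation}\label{eq:tame}
N(\bj+s\be_c)\le B(V/s)^{\gamma'}N_V(\bj)\qquad\text{for all }c\le d\text{ and }s\in\{1,2,4,\dots,V\}.
\end{equation}
Fix $c$ and $s$, and put $\zeta=2M^2B^{-1/\gamma}(s/V)^{\gamma'/\gamma-1}$.
We take $B$ so large that $\zeta\le1/(2d)$.
Suppose that the record $\bj$ violates \eqref{eq:tame} for this pair.
The first inequality in \eqref{eq:rec} then implies $\zeta s>1$.
Let $\bj'=\bj+u(d\be_c-\one)$ be another record, with $1\le u\le s/(2d)$.
Since $\bj'+u\one\le\bj+s\be_c$, estimates \eqref{eq:rec} and \eqref{eq:comp} give
\[
B(V/s)^{\gamma'}N_V(\bj)<N(\bj'+u\one)\le(2M^2V/u)^\gamma N_V(\bj).
\]
This means $u<\zeta s$.
So a progression in this direction with at most $s/(2d)$ terms contains at most $2\zeta s$ violators.
By the counting remark, there are at most $C\zeta D$ violators.
The sum of these bounds over $s$ is geometric.
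We can thus fix $B$ so that all but $\eta D$ records are tame.

A tame $\bi$ satisfies the first inequality in \eqref{eq:regular}, by \eqref{eq:tame} with $c=1$ and $s=V/M$.
Moreover, at most $Cs^n$ shapes $\bj'\in\Sigma$ satisfy $s\le\max_c(j_c'-j_c)<2s$.
As $\gam{}'<n$, every tame $\bj$ satisfies
\begin{equation}\label{eq:row}
\sum_{\bj'\in\Sigma,\ |\bj'-\bj|_\infty\le V}N(\bj\vee\bj')\le C'V^nN_V(\bj).
\end{equation}

\emph{Step 2: the set $U$.}
Identify shapes with their first $n$ coordinates, and tile $\Z^n$ by cubes of side $V/M$.
Call a cube \emph{rich} if at least a fraction $\eta$ of its elements are tame records.
The other cubes contain at most $C\eta D$ tame records.

Consider the rich cubes $Q$ for which none of the cubes $Q+u(V/M)(1,\dots,1)$, $2\le u\le M/(2d)-1$, is rich.
A diagonal run of $\lfloor M/(2d)\rfloor$ cubes contains at most two of them.
So they contain at most $CD/M\le C\eta D$ shapes.

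For every other tame $\bi$, the set $U$ of tame records in $\bi+\Gamma_t$ has at least $\eta(V/M)^n$ elements.
Together with \eqref{eq:row} and \eqref{eq:comp}, this gives the second inequality in \eqref{eq:regular}.

\emph{Step 3: the set $Z(\bi)$.}
Take a progression with difference $\bv=\one-d\be_d$ and at most $V/(2M)$ terms.
Consider its tame elements in $\Sigma^\circ$ that violate the last inequality in \eqref{eq:regular}, and let $\bi^*$ be the last of them.
Put $b=V/M^k$.
If $\bi=\bi^*-u\bv$ is a violator with $u\ge b$, then $i_d-b\ge i_d^*$ and $i_c+V/M\ge i_c^*+V/(2M)$ for $c<d$. Hence
\[
Z(\bi)\subset R_{\bi^*+(V/(2M))\be_1}(x).
\]
By \eqref{eq:tame}, this box contains at most $C'N_V(\bi^*)$ points.

If $y\in Z(\bi)$, then the number of common leading binary digits of $x_d$ and $y_d$ lies in $[i_d-b,i_d)$.
So each $y$ belongs to at most $b$ of these sets.
By \eqref{eq:comp}, each set has more than $\tau(2M)^{-\gamma}N_V(\bi^*)$ elements.
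The progression therefore contains at most $C'b/\tau$ violators.
By the counting remark, there are at most $C'M^{1-k}D/\tau$ violators in total.
This is at most $\eta D$ for large $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:useful}]
Let $\eta=c\,\eps\delta$ with a small $c=c(d)$, and take $M$, $k$ as in Lemma~\ref{lem:regular}.
Choose $\phi$ equal to one outside a set of measure $\zeta^2$, where $\zeta\le\min\{\eta,1/2\}$ is fixed below.
Call a pair $(y,\bk)$ \emph{marginal} if $\phi_{R_\bk(y)}(y)\ne1$.
Averaging over translations, we may assume that there are at most $C\zeta^2mD$ marginal pairs with $y\in\X$ and $\bk\in\Sigma\cup(\Sigma+h\be_1)$.

Fix $t\in\mathcal T$.
For $(x,\bi)\in\X\times\Sigma^\circ$, let $P=R_{\bi+(V/M)\one'}(x)$.
Let $z(x,\bi)$ be the fraction of marginal pairs in $(\X\cap P)\times(\bi+\Gamma_t)$.
Summing first over the points $x$ in each box $P$, we find $\sum_{x,\bi}z(x,\bi)\le C\zeta^2mD$.
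Thus $z(x,\bi)\le\zeta$ for all but $C\eta mD$ pairs.

Suppose that $z(x,\bi)\le\zeta$, and that $\bi$ is a record for $x$ with the properties in Lemma~\ref{lem:regular}.
We show that $P$ is a useful cell of $R^+=R_\bi(x)$, with $g_P$ defined by $x$ and $U$.
\begin{itemize}[itemsep=2pt]
\item We have $g_P=1$ on $R_{\bi+V\one}(x)\subset P$, and $N_V(\bi)\le\nu(P)\le C'N_V(\bi)$.
This gives the first inequality in \eqref{eq:U1}.
\item The second one follows from \eqref{eq:regular}, since $\sum_{y\in\X}g_P(y)^2=|U|^{-2}\sum_{\bj,\bj'\in U}N(\bj\vee\bj')$.
\item Since $\bi$ is a record, $\nu(P)V^n\ge D^{1-2\eps}$.
Hence $|U|^{1-p}\le C'V^{n(2-p)}V^{-n}\le C'\nu(P)D^{1-p+2\eps}$.
\end{itemize}
So \eqref{eq:U1} holds with a constant $C_*$ that does not depend on $\tau$, $k$ or $\phi$.
The first sum in \eqref{eq:U2} is at most $\zeta\nu(P)|\Gamma_t|/|U|\le C'\zeta\nu(P)$, and we fix $\zeta$ with $C'\zeta\le\tau$.
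Only points of $Z(\bi)$ contribute to the second sum, which is therefore at most $\tau\nu(P)$.
Thus $P$ is useful.

We have shown that, for each $t$, there are at most $C\eta mD$ pairs $(x,\bi)$ for which $\bi$ is a record but $P$ is not useful.
Call $(x,\bi)$ \emph{bad} if this happens for at least $\frac\eps2\log_M\ell$ scales, or if $(x,\bi+h\be_1)$ is marginal.
Since $|\mathcal T|\le\log_M\ell$, there are at most $C\eta mD/\eps$ bad pairs.

Finally, choose $\bi\in\Sigma^\circ$ and then a dyadic box $R$ of shape $\bi+h\be_1$ uniformly at random.
Let $R^+\supset R$ have shape $\bi$.
Then $\mathbb E\nu(R)\le2K_0$ and $\mathbb E\nu(R^+)\le2K_1$.
For small $c$, the expected number of $x\in\X\cap R$ with $(x,\bi)$ bad is at most $\delta K_0/4$.
By Markov's inequality, there is a choice with $\nu(R)\le8K_0$, $\nu(R^+)\le8K_1$ and at most $\delta K_0$ such points.
Every other $x\in\X\cap R$ has $\phi_R(x)=1$ and, by Lemma~\ref{lem:records}, lies in at least $\frac\eps2\log_M\ell$ useful cells.
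\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AGR} Z.~Allen-Zhu, R.~Gelashvili, and I.~Razenshteyn. Restricted isometry property for general $p$-norms. \emph{IEEE Trans. Inform. Theory}, 62, 2016.
\bibitem{AS} N.~Alon and J.~H. Spencer. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.
\bibitem{BCW} A.~Belloni, V.~Chernozhukov, and L.~Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika}, 98, 2011.
\bibitem{BGIKS} R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, and M.~J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In \emph{Proc. 46th Allerton Conference}, 2008.
\bibitem{BIK} W.~Burstein, A.~Iosevich, and B.~Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.
\bibitem{BU} G.~Byrenheid and T.~Ullrich. Optimal sampling recovery of mixed order Sobolev embeddings via discrete Littlewood--Paley type characterizations. \emph{Anal. Math.}, 43, 2017.
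\bibitem{DT} F.~Dai and V.~Temlyakov. Universal discretization and sparse sampling recovery. arXiv:2301.05962, 2023.
\bibitem{DTsurvey} F.~Dai and V.~Temlyakov. A survey on sampling recovery. arXiv:2601.08787, 2026.
\bibitem{DKU} M.~Dolbeault, D.~Krieg, and M.~Ullrich. A sharp upper bound for sampling numbers in $L_2$. \emph{Appl. Comput. Harmon. Anal.}, 63, 2023.
\bibitem{DTU} D.~D\~ung, V.~Temlyakov, and T.~Ullrich. \emph{Hyperbolic Cross Approximation}. Birkh\"auser, 2018.
\bibitem{GMM} V.~Guruswami, P.~Manohar, and J.~Mosheiff. $\ell_p$-spread and restricted isometry properties of sparse random matrices. arXiv:2108.13578, 2021.
\bibitem{JUV} T.~Jahn, T.~Ullrich, and F.~Voigtlaender. Sampling numbers of smoothness classes via $\ell^1$-minimization. \emph{J. Complexity}, 79, 2023.
\bibitem{KNU} B.~K\"a{\ss}emodel, S.~Neumayer, and T.~Ullrich. Sparse grids corrected by digital nets: optimal explicit sampling recovery of functions with bounded mixed derivative in $L_p$. arXiv:2612.04302, 2026.
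\bibitem{MNPSU} M.~Moeller, S.~Neumayer, K.~Pozharska, T.~Sommerfeld, and T.~Ullrich. High-dimensional sparse recovery from function samples -- Decoders, guarantees and instance optimality. arXiv:2503.16209, version of October 2026.
\bibitem{Nie} H.~Niederreiter. \emph{Random Number Generation and Quasi-Monte Carlo Methods}. SIAM, 1992.
\bibitem{Opt} Optimal sampling recovery of functions with mixed smoothness. Preprint, arXiv:2612.06814, 2026.
\bibitem{PTK} R.~B. Platte, L.~N. Trefethen, and A.~B.~J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. \emph{SIAM Rev.}, 53, 2011.
\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{Vyb} J.~Vyb\'\i ral. Function spaces with dominating mixed smoothness. \emph{Dissertationes Math.}, 436, 2006.
\end{thebibliography}

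\end{document}
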